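\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\X}{\underline{X}}
\newcommand{\uS}{\underline{S}}
\newcommand{\uU}{\underline{U}}
\newcommand{\uW}{\underline{W}}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\Rna}{R_{\rm na}}
\newcommand{\Dna}{D_{\rm na}}
\newcommand{\Rsh}{R_{\rm Sh}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{$\blacksquare$ \end{trivlist}}

\begin{document}

\title{The Quality-Delay Limit of Non-Adaptive Network Coding for Near Sparse Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ nodes holds one entry of $\X=\phi\uS$, where $\uS$ has i.i.d.\ entries and the orthonormal transform $\phi$ is known only to the decoder. We determine, to first order, the communication needed to guarantee a given mean square error at every node and for every $\phi$, allowing shared randomness and unlimited computation. The law of the entries is fixed and centered, with a finite fourth moment and a component of positive density on the whole line. This covers near sparse and exactly sparse Gaussian messages.

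The optimal rate and distortion are the mutual information and the minimum mean square error of a scalar Gaussian channel. The converse holds for arbitrary nonlinear codes. This gives the optimal block length of every network whose bottleneck ratio grows faster than $\log^2 n$. In random deployments with average degree $\log^2n\ll\Delta\ll n/\log n$, one step of local coding followed by packet forwarding attains the optimal delay.

Unless the law is Gaussian, the rate is strictly above Shannon's rate-distortion function. For two-state Gaussian mixtures with positive variances, telling the encoders $o(n^2)$ bits about $\phi$ does not lower it, while $O(n^2)$ bits let a single encoder approach Shannon's function.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

Quantized Network Coding (QNC) gathers correlated sensor readings without adapting the encoders to the correlation \cite{nabaCorr,nabaNon}. The readings are assumed to be nearly sparse under a transform $\phi$ which only the decoder uses. In \cite{nabaOne}, Nabaee and Labeau introduced one-step QNC, where the nodes code once over their neighborhoods and then forward. They bounded the number of packets that suffices for recovery, simulated the trade-off between quality and delay, and asked for tighter bounds for full QNC. Behind this work lie three questions. What is the best trade-off of \emph{any} non-adaptive scheme? Is anything lost by coding only once? What is lost by not adapting?

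The cost of ignoring $\phi$ has been studied for particular encoders, notably quantized random projections \cite{goyal,coluccia}, and for linear sampling \cite{reeves}. Kipnis and Reeves \cite{kipnis} showed that a random spherical code acts like additive Gaussian noise, at a rate equal to the capacity of that Gaussian channel. It is classical that entropy coding or binning lowers the rate of an additive noise test channel to its mutual information \cite{zf92,zamir96}. These are achievability results, and they leave open whether a different nonlinear encoder can do better. For arbitrary encoders, the only lower bound we know of is Shannon's, which also applies when $\phi$ is known. In a mirror problem, where the decoder does not know the distortion metric, the cost of universality was recently bounded from above by $0.11$ bit \cite{hop}.

In this paper, we answer the three questions for a fixed coefficient law, as $n\to\infty$. Let $\sI(\omega)$ and $\mmse(\omega)$ be the mutual information and the minimum mean square error for one coefficient observed in Gaussian noise of variance $1/\omega$. Under the assumptions of section~\ref{sec:ProbDesc}, the non-adaptive rate-distortion function is the curve
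\[
R=\sI(\omega),\qquad D=\mmse(\omega),\qquad \omega>0 .
\]
The main part of this result is the converse. It holds even for one encoder that sees all the messages. For Gaussian mixtures with positive variances, it still holds when that encoder is told $o(n^2)$ bits about $\phi$, and the order $n^2$ is sharp. In the other direction, the curve is attained for every $\phi$, from a single reading per node, by separate encoders that each see only $O(\log n)$ messages. Together these bounds give the optimal block length of every network whose bottleneck ratio is much larger than $\log^2n$. They also show that the one-step architecture has asymptotically optimal delay in the random deployments of \cite{nabaOne}, for average degree $\log^2n\ll\Delta\ll n/\log n$. Our code uses shared randomness, replaces the linear combination of \cite{nabaOne} by vector quantization and binning, and is decoded by exhaustive search.

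Section~\ref{sec:ProbDesc} gives the model. The converse bounds are proved in section~\ref{sec:Converse}. In section~\ref{sec:QNC}, we construct the code and derive the network theorems. Section~\ref{sec:Compare} compares the limit with forwarding and with adaptive coding, and section~\ref{sec:Conclusions} concludes.

\section{Problem Description and Notation}
\label{sec:ProbDesc}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a directed network on $n$ nodes, each of which has a path to the decoder node $v_0$. Edge $e$ carries $C_e$ bits per use without error, where $C_e$ is a positive integer. Writing $C(A)$ for the total capacity of the edges leaving $A$, we define the \emph{bottleneck ratio}
\begin{equation}
\theta=\max_{\emptyset\neq A\subseteq\mathcal{V}\setminus\{v_0\}}\frac{|A|}{C(A)} .
\end{equation}

Node $v$ holds the message $X_v$, where $\X=\phi\uS$, $\phi\in O(n)$, and $S_1,\dots,S_n$ are i.i.d.\ with a law $P$ that does not depend on $n$. Throughout the paper we assume:
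\begin{quote}
$P$ has mean zero, variance $\sigma^2$ and a finite fourth moment, and its absolutely continuous part has a density $p$ that is positive almost everywhere.
\end{quote}
The main example is the two-state model of \cite{nabaOne}, with a fixed sparsity factor $\alpha=k/n\in(0,1)$:
\begin{equation}\label{Eq:mixture}
P=\alpha\,\mathcal{N}(0,\sigma_s^2)+(1-\alpha)\,\mathcal{N}(0,\sigma_z^2),\qquad \sigma_s>\sigma_z\geq0 .
\end{equation}

A \emph{non-adaptive code} runs in rounds according to a fixed schedule, using each edge at most once per round. The bits sent by a node are arbitrary functions of its message, the bits it received earlier, and a random seed shared by all nodes and independent of $\uS$. These functions may depend on $\mathcal{G}$ and $P$, but not on $\phi$. One-step QNC, full QNC and packet forwarding are all of this form. After the last round, $v_0$ uses $\phi$ to compute estimates $\hat X_v$. The code \emph{achieves distortion} $D$ if
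\begin{equation}\label{Eq:criterion}
\E(X_v-\hat X_v)^2\leq D,\qquad\forall v\in\mathcal{V},~\forall\phi\in O(n).
\end{equation}
Its \emph{block length} $L$ is the largest number of uses of an edge, and its \emph{delay} $T\geq L$ is the number of rounds. Their least values subject to (\ref{Eq:criterion}) are $L^*(D)$ and $T^*(D)$.

Logarithms are natural and rates are in nats. We write $|x|$ for the Euclidean norm, $\mu(F)=\int F\,d\mu$, and $\gamma_r$ for the standard Gaussian law, or its density, on $\R^r$. The variables $W$ and $\uW$ are standard Gaussian and independent of the signal to which they are added. For $S\sim P$, let
\[
\sI(\omega)=I(S;\sqrt\omega S+W),\qquad \mmse(\omega)=\E\,\mathrm{Var}(S\,|\,\sqrt\omega S+W).
\]
By \cite{gsv,gwsv}, for $\omega\geq0$,
\begin{equation}\label{Eq:immse}
\sI'(\omega)=\tfrac12\mmse(\omega),\qquad \mmse'(\omega)=-\E\big[\mathrm{Var}(S\,|\,\sqrt\omega S+W)^2\big].
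\end{equation}
The first identity also holds for vectors and with side information. The function $\mmse$ decreases strictly from $\sigma^2$ to $0$. Since $P$ is not discrete, $\sI$ increases strictly from $0$ to $\infty$. We can therefore define mutually inverse, continuous, decreasing functions by
\begin{equation}
\Rna(\mmse(\omega))=\sI(\omega),\qquad \Dna(\sI(\omega))=\mmse(\omega).
\end{equation}
Shannon's rate-distortion function of $P$ under squared error is denoted by $\Rsh$, and its inverse by $D_{\rm Sh}$.

\section{Limits of Non-Adaptive Coding}
\label{sec:Converse}

In this section, a single encoder sees all of $\X=\phi\uS$, and $\phi$ is Haar distributed on $O(n)$ and independent of $\uS$. The output $M$ is produced from $\X$ by a channel that does not depend on $\phi$. We say that a sequence of such channels has \emph{rate} $R$ if each has a transition density $\Gamma(m|x)$ with respect to some probability measure $m_0$, and
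\begin{equation}\label{Eq:rate}
\E\big(\log\Gamma(M|\X)-nR\big)_+=o(n).
\end{equation}
This includes every randomized encoder with at most $e^{nR}$ outputs. Indeed, we can put the seed into $M$ and take for $m_0$ the law of the seed times the uniform law on the outputs.

\begin{theorem}\label{th:converse}
For every sequence of channels of rate $R$,
\begin{equation}\label{Eq:converse}
\liminf_{n\to\infty}\frac1n\,\E\big|\X-\E[\X\,|\,M,\phi]\big|^2\geq\Dna(R).
\end{equation}
\end{theorem}

The idea is as follows. Once a few coefficients are revealed, two others are nearly independent under the posterior. The encoder cannot tell $\phi$ from the transform in which those two columns are rotated by $45^\circ$. This forces the likelihood of each coefficient to be Gaussian, through the Kac--Bernstein theorem \cite[XV.8]{feller}: \emph{if two independent real variables have independent sum and difference, then both are normal, with the same, possibly zero, variance.}

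\begin{proof}\footnote{Step~1 is the pinning argument of Montanari \cite{montanari}. Rotating two copies to prove Gaussian optimality is a device used by Geng and Nair \cite{gengnair}. Equivalent scalar Gaussian channels were described for random linear systems by Guo and Verd\'u \cite{guoverdu}.}
It suffices to show that every subsequence has a further subsequence along which the bound holds.

\emph{Step 1: revealing a few coefficients.}
For $0\leq j<n$, let
\[
a_j=I(S_1;\phi,M,S_{n-j+1},\dots,S_n).
\]
Permuting the coefficients together with the columns of $\phi$ preserves the model. Hence, by the chain rule and (\ref{Eq:rate}), for large $n$,
\[
\sum_j a_j=I(\uS;\phi,M)\leq\E\log\Gamma(M|\X)\leq n(R+1).
\]
The $a_j$ are nondecreasing, so $a_j\leq R_1:=2R+2$ for $j\leq n/2$. Fix $j<\lfloor\sqrt n\rfloor$ with $a_{j+1}-a_j\leq R_1/\lfloor\sqrt n\rfloor$. Put $N=n-j$ and $Y=(\phi,M,S_{N+1},\dots,S_n)$. Then, for each fixed $r$ and large $n$,
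\begin{equation}\label{Eq:pin}
I(S_1;S_2|Y)=a_{j+1}-a_j\to0,\qquad I(S_1,\dots,S_r;Y)\leq rR_1 .
\end{equation}

Let $\Lambda=\mathrm{Haar}\otimes m_0\otimes P^{j}$. For $s\in\R^r$, let $\ell(s)$ be the density of $Y$ with respect to $\Lambda$ when $(S_1,\dots,S_r)$ is set equal to $s$. We suppress its dependence on the value of $Y$. Thus $\int\ell(s)\,d\Lambda=1$ for every $s$, and the true density of $Y$ is $P^r(\ell)$. Multiplying the first $r$ columns of $\phi$ by $O\in O(r)$ preserves $\Lambda$ and turns $\ell$ into $\ell\circ O$. Therefore
\begin{equation}\label{Eq:invariance}
\ell\circ O\mbox{ and }\ell\mbox{ have the same law under }\Lambda .
\end{equation}

\emph{Step 2: the limit of the posteriors.}
Let $\pi_i$ be the law of $S_i$ given $Y$, and let $\rho_n=N^{-1}\sum_{i\leq N}\delta_{\pi_i}$. All spaces of measures carry the weak topology. Since $\E\pi_i=P$, the random measures $\rho_n$ are tight. Pass to a subsequence along which $\rho_n$ converges in law to some $\rho$. By exchangeability, $(\pi_1,\pi_2)$ converges in law to a pair $(\pi',\pi'')$ which, given $\rho$, is i.i.d.\ with law $\rho$. We claim that almost surely
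\begin{equation}\label{Eq:limit}
\int\pi\,\rho(d\pi)=P,\qquad\int\KL(\pi\|P)\,\rho(d\pi)\leq R .
\end{equation}

For bounded continuous $g$, the quantity $\int\pi(g)\rho_n(d\pi)=\E[N^{-1}\sum_{i\leq N}g(S_i)|Y]$ tends to $P(g)$ in $L^2$. This gives the first claim. For the second, let $\bar\ell$ be the density of $Y$ with respect to $\Lambda$. Divergence from a product measure is superadditive, so
\[
\sum_{i\leq N}\KL(\pi_i\|P)\leq\E[\log\Gamma(M|\X)\,|\,Y]-\log\bar\ell(Y).
\]
We have $\Prob(\bar\ell(Y)<e^{-\sqrt n})\leq e^{-\sqrt n}$. With (\ref{Eq:rate}), this bounds the right side by $nR+o(n)$ with probability tending to one. Lower semicontinuity of divergence gives the second claim. In particular, $\pi'\ll P$ almost surely.

\emph{Step 3: the likelihood is Gaussian.}
Choose a Borel set $B$ of full Lebesgue measure that carries none of the singular part of $P$, and on which $0<p<\infty$. Let $w=d\gamma_1/dP=\mathbf{1}_B\gamma_1/p$. For a finite measure $\mu$ on $\R^2$, let $G(\mu)$ be its bounded-Lipschitz distance from the closed cone of product measures. The function $G$ is positively homogeneous, weakly continuous, and $1$-Lipschitz in total variation.

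Let $\Pi$ be the law of $(S_1,S_2)$ given $Y$, and let $O$ be the rotation by $45^\circ$. With $r=2$ we have $(w\otimes w)\Pi=\ell\gamma_2/P^2(\ell)$. By homogeneity and (\ref{Eq:invariance}),
\begin{align}
\E\,G\big(O_*[(w\otimes w)\Pi]\big)&=\int G\big(O_*[\ell\gamma_2]\big)\,d\Lambda\nonumber\\
&=\int G(\ell\gamma_2)\,d\Lambda=\E\,G\big((w\otimes w)\Pi\big).\label{Eq:rotate}
\end{align}
By (\ref{Eq:pin}) and Pinsker's inequality, $\Pi$ converges in law to $\pi'\otimes\pi''$. Both have mean $P^2$. Replacing $w\otimes w$ by a bounded continuous $u\geq0$ thus changes the outer terms of (\ref{Eq:rotate}) by at most $\|w\otimes w-u\|_{L^1(P^2)}$, and the same holds with $\pi'\otimes\pi''$ in place of $\Pi$. We may therefore pass to the limit:
\[
\E\,G\big(O_*[w\pi'\otimes w\pi'']\big)=\E\,G(w\pi'\otimes w\pi'')=0 .
\]

By the Kac--Bernstein theorem, almost surely on $\{\pi'(B)\pi''(B)>0\}$, the measures $w\pi'$ and $w\pi''$ are multiples of normal laws with a common variance. This variance is positive, because $\pi'\ll P$ and $P$ has no atoms in $B$. It is determined by $\rho$, because $\pi'$ and $\pi''$ are i.i.d.\ given $\rho$. Write it as $1/(1+\omega)$. Then $\rho$-almost every $\pi$ satisfies
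\begin{equation}\label{Eq:shape}
\frac{d\pi}{dP}(s)=c\,e^{\xi s-\omega s^2/2}\qquad\mbox{for almost every }s\in B,
\end{equation}
with $c\geq0$ and $\xi\in\R$ depending on $\pi$.

\emph{Step 4: the singular part of $P$.}
We show that (\ref{Eq:shape}) holds $P$-almost everywhere. This step is not needed if $P$ has a density. For $r=1$, let $\ell_\eta(a)$ be the Lebesgue average of $\ell$ over $[a-\eta,a+\eta]$. We first prove that, for every $a\in\R$,
\begin{equation}\label{Eq:equi}
\lim_{\eta\to0}\limsup_{n\to\infty}\int|\ell(a)-\ell_\eta(a)|\,d\Lambda=0 .
\end{equation}

The one-variable likelihood is the integral of the $r$-variable one against $P^{r-1}$. Split each factor $P$ into its absolutely continuous and singular parts, and expand. The terms with fewer than two absolutely continuous factors have total mass tending to zero as $r\to\infty$. It is thus enough to fix $r$ and treat one of the other terms, normalized to a probability measure $\nu$. Let $\lambda_\eta=\mathrm{Unif}[a-\eta,a+\eta]\otimes\nu$ and $\lambda_0=\delta_a\otimes\nu$.

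For two independent samples of $\nu$, the triple $(|s|^2,|s'|^2,\langle s,s'\rangle)$ has a density on $\R^3$, because the contribution of the two absolutely continuous coordinates does. For independent samples of $\lambda_\eta$ and $\lambda_{\eta'}$, this triple is shifted by an independent vector that tends to $(a^2,a^2,a^2)$. Its law is therefore continuous in total variation at $(\eta,\eta')=(0,0)$. For Haar $O\in O(r)$, the triple determines the law of $(Os,Os')$. Expanding a square now shows that
\[
\delta(\eta):=\sup_{0\leq F\leq1}\Big(\E_O\big[(\lambda_\eta-\lambda_0)(F\circ O)\big]^2\Big)^{1/2}\to0\qquad(\eta\to0).
\]

Truncate $\ell$ at the rotation invariant level $K^2\gamma_r(\ell)$. By (\ref{Eq:invariance}),
\begin{equation}\label{Eq:trunc}
\int|(\lambda_\eta-\lambda_0)(\ell)|\,d\Lambda\leq K^2\delta(\eta)+(\lambda_\eta+\lambda_0)(e_K),
\end{equation}
where $e_K(s)=\int(\ell(s)-K^2\gamma_r(\ell))_+\,d\Lambda$ lies in $[0,1]$ and depends only on $|s|$. Moreover,
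\[
e_K(s)\leq\int\ell(s)\mathbf{1}\{\ell(s)>KP^r(\ell)\}\,d\Lambda+\int\ell(s)\mathbf{1}\{P^r(\ell)>K\gamma_r(\ell)\}\,d\Lambda .
\]
The second term has $\gamma_r$-mean at most $1/K$. The $P^r$-mean of the first is the probability that the information density of $(S_1,\dots,S_r)$ and $Y$ exceeds $\log K$. By (\ref{Eq:pin}), this is at most $(rR_1+1)/\log K$. Since the first term is at most $1$ and $\gamma_r\ll P^r$, we get $\gamma_r(e_K)\to0$ as $K\to\infty$, uniformly in large $n$. The law of $|s|^2$ under $\lambda_0$ has a density, so $\lambda_0(e_K)\to0$ uniformly as well. The law of $|s|^2$ under $\lambda_\eta$ converges to that under $\lambda_0$ in total variation. Letting $n\to\infty$, $\eta\to0$ and $K\to\infty$ in (\ref{Eq:trunc}), in this order, proves (\ref{Eq:equi}).

Now let $g$ be continuous with compact support, and define $g_\eta\in L^1(P)$ by
\[
g_\eta(s)=\frac{\mathbf{1}_B(s)}{2\eta\,p(s)}\int_{|a-s|\leq\eta}g(a)\,P(da).
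\]
If $\pi=uP$, then $\pi(g_\eta)=P(g\,u_\eta)$, where $u_\eta$ is the local Lebesgue average of $u$. Hence
\[
\E|\pi_1(g-g_\eta)|\leq\int|g(a)|\int|\ell(a)-\ell_\eta(a)|\,d\Lambda\,P(da).
\]
The left side tends to $\E|\pi'(g-g_\eta)|$, by approximation in $L^1(P)$ as in Step~3. By (\ref{Eq:equi}) and Fatou's lemma, $\pi'(g_\eta)\to\pi'(g)$ in mean as $\eta\to0$. By (\ref{Eq:shape}), $\pi'(g_\eta)\to\int g(s)\,c\,e^{\xi s-\omega s^2/2}P(ds)$ almost surely. Applying this to a countable determining family of functions $g$ extends (\ref{Eq:shape}) to $P$-almost every $s$.

\emph{Step 5: identifying the channel.}
Fix a realization of $\rho$ with the above properties. We now have $c=1/\Xi(\xi)$, where $\Xi(\xi)=\int e^{\xi s-\omega s^2/2}P(ds)$. Let $Q$ be the law of $\xi$ under $\rho$. The first part of (\ref{Eq:limit}) reads
\[
\int e^{\xi s}\,\Xi(\xi)^{-1}Q(d\xi)=e^{\omega s^2/2}
\]
for almost every $s$, and hence for every $s$ by convexity. The left side is log-convex, so $\omega\geq0$. Uniqueness of Laplace transforms gives $Q=\Xi\cdot\mathcal{N}(0,\omega)$. This is the law of $\omega S+\sqrt\omega W$, and (\ref{Eq:shape}) is the posterior of $S$ when that variable equals $\xi$. Consequently,
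\[
\int\KL(\pi\|P)\,\rho(d\pi)=\sI(\omega),\qquad\int\mathrm{Var}(\pi)\,\rho(d\pi)=\mmse(\omega).
\]
By (\ref{Eq:limit}), $\sI(\omega)\leq R$, and so $\mmse(\omega)\geq\Dna(R)$, almost surely.

Finally, $\phi$ is an isometry and revealing coefficients cannot increase the error. The normalized error in (\ref{Eq:converse}) is therefore at least $\frac Nn\E\int\mathrm{Var}(\pi)\rho_n(d\pi)$. Variance is lower semicontinuous, which finishes the proof.
\end{proof}

We next ask how much the encoder must know about $\phi$ to do better. It is now given \emph{advice} $a(\phi)$, an arbitrary function of $\phi$, and it sends $M=f(a(\phi),\X)$, which takes at most $e^{nR}$ values. Both $a$ and $f$ may use a shared seed.

\begin{theorem}\label{th:advice}
Let $P$ be the mixture (\ref{Eq:mixture}) with $\sigma_z>0$. If the advice has $o(n^2)$ bits, then (\ref{Eq:converse}) still holds. On the other hand, for every $\epsilon>0$ and large $n$, advice of $O_\epsilon(n^2)$ bits allows a normalized error of at most $D_{\rm Sh}(R)+\epsilon$.
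\end{theorem}

We use Talagrand's inequality on the rotation group, which follows from \cite[Theorem~5.16]{meckes} and \cite{otto}: \emph{for $m\geq3$, a law on $SO(m)$ at divergence $H$ from Haar measure can be coupled with Haar measure so that the mean square Hilbert--Schmidt distance is $O(H/m)$.}

\begin{proof}
For the second claim, let the advice be the nearest point $\hat\phi$ of an $\eta$-net of $O(n)$ in operator norm. There is such a net with at most $(3/\eta)^{n^2}$ points. Quantize $\hat\phi^T\X$ to the nearest word of a good rate $R$ codebook for $\uS$. Since $|\hat\phi^T\X-\uS|\leq\eta|\uS|$, a small $\eta$ gives the claim.

For the first claim, suppose that the normalized error is at most $D$ along a subsequence. We will construct a channel that uses no advice and does essentially as well.

Fix the best seed. Advice values whose probability is below $e^{-n}$ divided by the number of values have total probability at most $e^{-n}$. Condition on the best of the remaining values. This gives a fixed encoder $M=f(\X)$ and a random transform $\tilde\phi$, at divergence $o(n^2)$ from Haar measure, such that the normalized error for $\X=\tilde\phi\uS$ is at most $D+o(1)$. Since $P$ is symmetric, changing the sign of a column changes nothing, so we may work on $SO(n)$. At the cost of one bit, we let $M$ also reveal whether $\X$ lies in $\mathcal{B}=\{x:|x|\leq2\sigma\sqrt n\}$.

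Let $p_\psi$ be the density of $\psi\uS$. Since $|(\log p)'(s)|\leq|s|/\sigma_z^2$,
\begin{equation}\label{Eq:lip}
|\log p_\psi(x)-\log p_{\psi'}(x)|\leq\sigma_z^{-2}\,|x|\,|(\psi-\psi')^Tx| .
\end{equation}
Let $\mathsf{P}$ be the law of $(\phi_0,\X_0)$, where $\phi_0$ is Haar on $SO(n)$ and $\X_0=\phi_0\uS$.

\emph{Step 1: a nearby Haar transform.}
Couple $\tilde\phi$ with a Haar matrix $\phi$, independently of $\uS$, so that $\E\|\phi-\tilde\phi\|_{\rm HS}^2=o(n)$. Put $\uS'=\phi^T\X$. Then $\E|\uS'-\uS|^2=\sigma^2\E\|\phi-\tilde\phi\|_{\rm HS}^2=o(n)$. By convexity and (\ref{Eq:lip}),
\begin{equation}\label{Eq:smallKL}
\KL\big(\mathrm{law}(\phi,\X)\,\|\,\mathsf{P}\big)\leq\E\,\KL(p_{\tilde\phi}\|p_\phi)\leq\sigma_z^{-2}\,\E\big[|\uS|\,|\uS'-\uS|\big]=o(n).
\end{equation}

\emph{Step 2: correcting its law given $\X$.}
Under $\mathsf{P}$, given the message vector $x$ and the coefficient vector $s$, the transform is uniform on $\{\psi:\psi s=x\}$. This coset is isometric to $SO(n-1)$. By (\ref{Eq:smallKL}), the chain rule and Talagrand's inequality, there is a matrix $\phi_1$ that is uniform on this coset given $(\X,\uS')$ and satisfies $\E\|\phi_1-\phi\|_{\rm HS}^2=o(1)$.

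Using fresh randomness, draw $\uS''$ from $P^n$ conditioned to have norm $|\X|$. Both $\uS$ and $\uS''$ have law $P^n$, so their empirical distributions converge to $P$ in quadratic Wasserstein distance. Sorting thus gives a permutation matrix $\Sigma$, a function of $(\uS',\uS'')$, with $|\Sigma\uS''-\uS'|=o(\sqrt n)$ in probability. If necessary, we also flip the sign of the entry of $\uS''$ of least magnitude, so that $\det\Sigma=1$. Let $V$ be the planar rotation taking $\Sigma\uS''$ to $\uS'$. Then $\|V-\mathrm{Id}\|_{\rm op}\to0$ in probability.

Put $\phi_2=\phi_1V\Sigma$. Given $(\X,\uS',\uS'')$, it is uniform on $\{\psi:\psi\uS''=\X\}$. Hence the law of $\phi_2$ given $\X$ is exactly the conditional law under $\mathsf{P}$. Also $p_{\phi_2}=p_{\phi_1V}$ and $\E\|\phi_1V-\phi\|_{\rm op}\to0$, so (\ref{Eq:lip}) gives
\begin{equation}\label{Eq:unif}
\E\sup_{x\in\mathcal{B}}|\log p_{\phi_2}(x)-\log p_\phi(x)|=o(n).
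\end{equation}

\emph{Step 3: comparing entropies.}
Fix $t>0$ and let $\uZ=\sqrt t\,\X+\uW$. Let $q_\psi(z|m)\leq1$ be the density of $\uZ$ given $M=m$ when the messages have density $p_\psi$. We bound the conditional differential entropy of $\uZ$ by a cross entropy. On $\{\X\in\mathcal{B}\}$ we use $q_{\phi_2}$, and $|\log q_{\phi_2}-\log q_\phi|$ is at most twice the supremum in (\ref{Eq:unif}). On the complement we use $\gamma_n$, which contributes $o(n)$. Thus
\begin{align}
h(\uZ|M,\phi_2)&\leq-\E\log q_\phi(\uZ|M)+o(n)\nonumber\\
&\leq h(\uZ|M,\tilde\phi)+\E\,\KL(p_{\tilde\phi}\|p_\phi)+o(n)\nonumber\\
&\leq h(\uW)+ntD/2+o(n).\label{Eq:entropy}
\end{align}
The second line is data processing for divergence. The third uses (\ref{Eq:smallKL}) and the Gaussian bound on entropy for a given mean square error.

\emph{Step 4: a channel without advice.}
Let $\kappa$ be the density of the law of $\X$ with respect to that of $\X_0$. The two vectors have the same law of the norm, and $\X_0$ is isotropic. We may therefore take $\kappa$ to have average one on every centered sphere. By (\ref{Eq:smallKL}), $\E(\log\kappa(\X))_+=o(n)$.

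On input $x$, draw $O\in SO(n)$ with density $\kappa(Ox)$ with respect to Haar measure, and output
\[
\big(O,~f(Ox),~\sqrt t\,Ox+\uW\big).
\]
With respect to $\mathrm{Haar}\otimes\mathrm{uniform}\otimes\gamma_n$, the logarithm of the transition density at the output is at most
\[
\log\kappa(Ox)+nR+\log2+t|x|^2/2+\sqrt t\,\langle\uW,Ox\rangle .
\]
On input $\X_0$, the pair $(O\phi_0,O\X_0)$ has law $\kappa(x)\mathsf{P}(d\psi,dx)$. By Step~2, this is the law of $(\phi_2,\X)$. In particular, the channel has rate $R+t\sigma^2/2$.

Conditioning reduces entropy, so (\ref{Eq:entropy}) gives
\[
I\big(O\X_0;\sqrt t\,O\X_0+\uW\,\big|\,O,f(O\X_0),\phi_0\big)\leq ntD/2+o(n).
\]
By the vector form of (\ref{Eq:immse}), and because the error decreases in $t$, the left side is at least $t/2$ times the minimum mean square error of $\X_0$ given $\phi_0$ and the whole output. Theorem~\ref{th:converse} now gives $D\geq\Dna(R+t\sigma^2/2)$. Letting $t\to0$ completes the proof.
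\end{proof}

\section{One-Step Quantized Network Coding with Binning}
\label{sec:QNC}

We now attain the bound of theorem~\ref{th:converse} with small separate encoders. The aim is to deliver $\uU=\X+\uW/\sqrt\omega$ to the decoder. The entries $V_j$ of $\phi^T\uU$ are i.i.d., with a smooth, bounded, positive density $q$. Let $h_1$ be the differential entropy of $q$ and let $h_0=\frac12\log(2\pi e/\omega)$, so that $\sI(\omega)=h_1-h_0$.

The following lemma says that, whatever $\phi$ is, a set of nodes has at most $h_1$ nats of uncertainty per node given the others. It is a tail bound version of the entropy inequality of Zamir and Feder \cite{zf93}.

\begin{lemma}\label{lem:typical}
For every $\epsilon>0$ there is $c=c(P,\omega,\epsilon)>0$ with the following property. For all $n$, $\phi$ and $\emptyset\neq A\subseteq\mathcal{V}$, there is a function $r_A:\R^n\to[0,\infty)$ such that $\int r_A(u)\,du_A\leq1$ for every $u_{A^c}$, and
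\[
\Prob\big(r_A(\uU)<e^{-|A|(h_1+\epsilon)}\big)\leq2e^{-c|A|}.
\]
\end{lemma}

\begin{proof}\footnote{The change of variables is that of the transportation proofs in \cite{barthe,rioul}.}
Let $\tau$ be the increasing map for which $\tau(V_1)$ is standard normal, so that $q=\gamma_1(\tau)\tau'$. Let $\phi_A$ consist of the rows of $\phi$ indexed by $A$, and let $\beta_j$ be the squared norm of its $j$th column. Then $0\leq\beta_j\leq1$ and $\sum_j\beta_j=|A|$. With $v=\phi^Tu$ and $\tau$ acting entrywise, put
\[
F(u)=\phi_A\tau(v),\qquad r_A(u)=\gamma_{|A|}(F(u))\prod_j\tau'(v_j)^{\beta_j}.
\]
The Jacobian of $F$ in $u_A$ is $\phi_A\,\mathrm{diag}(\tau'(v_j))\,\phi_A^T$. It is positive definite, so $F$ is injective in $u_A$. By the Cauchy--Binet formula and the weighted AM--GM inequality, its determinant is
\[
\sum_{|J|=|A|}\det(\phi_{A,J})^2\prod_{j\in J}\tau'(v_j)\geq\prod_j\tau'(v_j)^{\beta_j},
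\]
because the squared minors sum to $1$, and those with $j\in J$ sum to $\beta_j$. A change of variables gives $\int r_A\,du_A\leq1$.

With $\zeta_j=-\log\tau'(V_j)$, we have
\[
-\log r_A(\uU)=\tfrac{|A|}2\log2\pi+\tfrac12|F(\uU)|^2+\sum_j\beta_j\zeta_j .
\]
Here $|F(\uU)|^2$ is chi-square with $|A|$ degrees of freedom, and $\E\zeta_j=h_1-\frac12\log2\pi e$. The mean of the right side is thus $|A|h_1$. Since $q$ has finite variance, $\E e^{\zeta_1/2}\leq\int\sqrt q<\infty$. The function $\psi(t)=\log\E e^{t(\zeta_1-\E\zeta_1)}$ is therefore finite and convex on $[0,\frac12]$, and it is $o(t)$ as $t\downarrow0$. By convexity, $\sum_j\psi(t\beta_j)\leq|A|\psi(t)$. Chernoff bounds for the two random terms finish the proof.
\end{proof}

Let $\textbf{Q}$ clip its argument to $[-n^2,n^2]$ and round it to a multiple of $n^{-5}$. We call $\textbf{Q}(X_v)$ a \emph{raw packet}. It has $b=O(\log n)$ bits.

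\begin{theorem}\label{th:cluster}
Let $0<D<\sigma^2$ and $R>\Rna(D)$. There is a constant $K\geq8$ such that the following holds for large $n$, with $d=\lceil K\log n\rceil$. Take any disjoint clusters of nodes, each of size at least $d$, and give the decoder the raw packets of all remaining nodes. Then each cluster $J$ can be encoded into at most $|J|R/\log2$ bits, using only its own raw packets and the seed, so that (\ref{Eq:criterion}) holds.
\end{theorem}

\begin{proof}\footnote{The quantizer is the Poisson functional representation of Li and El Gamal \cite{lielgamal}. The union bound over sets of clusters is the usual one for Slepian--Wolf and Berger--Tung binning.}
Choose $\omega$ and $\epsilon>0$ with $\mmse(\omega)<D$ and $\sI(\omega)+4\epsilon<R$.

\emph{Encoding.}
For each cluster $J$, the seed contains an independent unit rate Poisson process of points $(u,t)\in\R^J\times(0,\infty)$. Each point has an independent uniform label of $\lfloor|J|R/\log2\rfloor$ bits. For large $n$, there are at least $e^{|J|(\sI(\omega)+3\epsilon)}$ possible labels. Let $g$ be the density of $\mathcal{N}(0,\mathrm{Id}/\omega)$ on $\R^J$, and let $x_J$ be the vector of raw packets. The encoder selects the point $(U_J,t_J)$ that minimizes $t/g(u-x_J)$, and sends its label.

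The points $(u,t/g(u-x_J))$ form a Poisson process of intensity $g(u-x_J)\,du\,dt$. Hence, given $\X$, the vector $U_J-x_J$ has density $g$, and $t_J/g(U_J-x_J)$ is an independent exponential variable of mean one. Given the selected point and its label, the other points form a Poisson process whose intensity is at most the original one.

For a node outside the clusters, the decoder forms $U_v$ by adding $\mathcal{N}(0,1/\omega)$ noise to the raw packet. The resulting vector has the law of $\textbf{Q}(\X)+\uW/\sqrt\omega$ given $\X$. Since $\E X_v^4\leq3\E S_1^4$, clipping occurs at some node with probability $O(n^{-7})$. Otherwise $|\textbf{Q}(\X)-\X|\leq n^{-4}$. The joint law of $\X$ and this vector is therefore within total variation $O(n^{-4})$ of that of $(\X,\X+\uW/\sqrt\omega)$, uniformly in $\phi$.

\emph{Decoding.}
A point of cluster $J$ is a \emph{candidate} if it has the received label and $t\leq e^{-|J|(h_0-\epsilon)}$. The decoder looks for a unique choice of one candidate per cluster such that the assembled vector $u$ satisfies
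\begin{equation}\label{Eq:test}
r_A(u)\geq e^{-|A|(h_1+\epsilon)}\qquad\mbox{for every nonempty union $A$ of clusters.}
\end{equation}
By exponential and chi-square tail bounds, the selected point fails to be a candidate with probability at most $2e^{-c'|J|}$, for some $c'>0$. Lemma~\ref{lem:typical} bounds the probability that the true vector fails (\ref{Eq:test}).

Given $\X$, the true vector, and the selected points with their labels, the false candidates of different clusters are independent Poisson processes. On $\R^J$, their intensity is at most
\[
e^{-|J|(h_0-\epsilon)}\,e^{-|J|(\sI(\omega)+3\epsilon)}=e^{-|J|(h_1+2\epsilon)} .
\]
Consider choices that are false exactly on $A$. For them $u_{A^c}$ is fixed, so (\ref{Eq:test}) confines $u_A$ to a set of volume at most $e^{|A|(h_1+\epsilon)}$. The expected number of such choices that pass is at most $e^{-\epsilon|A|}$. There are at most $n^i$ unions of $i$ clusters, each of size at least $id$. With $c''=\min(c,c',\epsilon)$, the total probability of error is at most
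\[
O(n^{-4})+\sum_{i\geq1}5\,n^ie^{-c''id},
\]
which is $O(n^{-4})$ when $K$ is large.

\emph{Estimation.}
The decoder applies the scalar conditional mean of $S_j$ given $V_j$ to each entry of $\phi^Tu$, multiplies by $\phi$, and clips each coordinate to $[-n,n]$. If there is no unique choice, it outputs zero. For $u=\X+\uW/\sqrt\omega$, the errors $S_j-\E[S_j|V_j]$ are independent and centered, with variance $\mmse(\omega)$. Before clipping, every coordinate of $\X$ thus has mean square error exactly $\mmse(\omega)$.

Let $X_v'$ be $X_v$ clipped to $[-n,n]$. Clipping is a contraction and $(X'_v-\hat X_v)^2\leq4n^2$, so in the actual scheme
\[
\E(X_v'-\hat X_v)^2\leq\mmse(\omega)+4n^2\cdot O(n^{-4}).
\]
Also $\E(X_v-X_v')^2\leq\E X_v^4/n^2$. Since $\mmse(\omega)<D$, (\ref{Eq:criterion}) holds for large $n$.
\end{proof}

Combining the two bounds gives the limit for general networks.

\begin{theorem}\label{th:network}
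Let $0<D<\sigma^2$. For every sequence of networks with $\theta/\log^2n\to\infty$,
\begin{equation}
L^*(D)=(1+o(1))\,\theta\,\frac{\Rna(D)}{\log2}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Let $A$ attain $\theta$. Then $|A|=\theta\,C(A)\to\infty$. Suppose that, along a subsequence, there are codes of distortion $D$ with $L\leq\theta R/\log2$, where $R<\Rna(D)$. Let $\phi$ be Haar on the coordinates in $A$ and the identity on the others.

Let $M$ consist of the seed, the messages outside $A$, and all bits sent on edges leaving $A$. The first two parts are independent of $\phi$ and of the messages in $A$. The last part takes at most $2^{L\,C(A)}\leq e^{|A|R}$ values. So $M$ is the output of a rate $R$ channel whose input is the messages in $A$. By induction over the rounds, everything seen outside $A$ is a function of $M$. By theorem~\ref{th:converse}, the error averaged over $\phi$ and $v\in A$ is at least $\Dna(R)-o(1)$. This exceeds $D$ for large $n$, contradicting (\ref{Eq:criterion}).

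\emph{Upper bound.}
Let $R>\Rna(D)$, put $R'=R/\log2$, and take $d$ from theorem~\ref{th:cluster}. By the max-flow min-cut theorem, there is an acyclic integer flow $f_e\leq\lceil\theta C_e\rceil$ that sends one unit from each other node to $v_0$. We process the nodes in topological order. Each edge $e$ will carry $y_e\leq\min(f_e,d-1)$ raw packets and at most $(f_e-y_e)R'$ coded bits. For now, coded bits are treated as divisible.

A node $v\neq v_0$ with total outflow $F$ holds $y\leq F$ raw packets, including its own, and at most $(F-y)R'$ coded bits. If $y\geq d$, it encodes these packets as one cluster. It then holds no raw packets and at most $FR'$ coded bits. If $y<d$, it spreads the raw packets over its outgoing edges with $y_e\leq f_e$. In both cases, its coded bits fit into the allowances $(f_e-y_e)R'$.

Each cluster produces an integer number of bits. By flow integrality, these can be routed as whole bits once the allowances are rounded up. Edge $e$ then carries at most $\lceil R'f_e\rceil+db\leq R'\theta C_e+O(\log^2n)$ bits, so $L\leq R'\theta+O(\log^2n)$. Theorem~\ref{th:cluster} gives distortion $D$. Now let $R\downarrow\Rna(D)$.
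\end{proof}

In the deployment model of \cite{nabaOne}, we can also control the delay. We call a code \emph{one-step} if every raw packet crosses at most one edge, coding takes place once, and the coded bits are then only forwarded.

\begin{theorem}\label{th:random}
Let the edges be independent uniform ordered pairs of distinct nodes, with $C_e=1$. Suppose that $\Delta=|\mathcal{E}|/n$ satisfies $\Delta/\log^2n\to\infty$ and $\Delta\log n/n\to0$. For $0<D<\sigma^2$, with probability tending to one,
\begin{equation}
T^*(D)=(1+o(1))\,\frac{n^2}{|\mathcal{E}|}\,\frac{\Rna(D)}{\log2},
\end{equation}
and a one-step code achieves the right side. For the mixture (\ref{Eq:mixture}) with $\sigma_z>0$, the optimal delay is the same to first order if all nodes are given a common string of $o(n^2)$ bits of advice about $\phi$.
\end{theorem}

\begin{proof}
With high probability, $v_0$ has $(1+o(1))\Delta$ incoming edges. The lower bound follows as in theorem~\ref{th:network}, with $A=\mathcal{V}\setminus\{v_0\}$. With advice, we use theorem~\ref{th:advice} in place of theorem~\ref{th:converse}, treating $X_{v_0}$ as part of the seed.

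For the upper bound, take $R$, $R'$ and $d$ as before. By Poissonizing the number of edges, the network contains with high probability a digraph whose edges are present independently, each with probability $(1-o(1))\Delta/n$. In this digraph, $v_0$ has $N_0=(1+o(1))\Delta$ in-neighbors. Let $j\geq0$ be the largest integer with $H:=N_02^j\leq n/(3d)$. Then $H>n/(6d)$.

From these in-neighbors, greedily grow disjoint complete binary trees of depth $j$, directed toward their roots. At most $2H=o(n)$ nodes are used. Each internal node thus finds two unused in-neighbors, except with probability $e^{-\Omega(\Delta)}$.

The edges into the $H$ leaves have not yet been examined. Since $H\Delta/n\gg\log n$, with high probability every node other than $v_0$ and the leaves has an edge to a leaf. Each such node picks one of these edges at random, which amounts to independent uniform choices of a leaf. A leaf is chosen at least $2d$ times on average. By Chernoff bounds, with high probability every leaf is chosen at least $d$ times, and the leaves of each tree collect $(1+o(1))n/\Delta$ messages in total.

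In the first $b$ rounds, the nodes send their raw packets to the chosen leaves. Each leaf encodes these packets, together with its own, as one cluster. The leaves of each tree then take turns releasing one bit per round, and the bits are forwarded to $v_0$. All leaves have the same depth, so no two bits meet on an edge. The delay is at most $b+j+1+(1+o(1))R'n/\Delta$, where $b+j=O(\log n)=o(n/\Delta)$. Letting $R\downarrow\Rna(D)$ completes the proof.
\end{proof}

Theorem~\ref{th:random} shows that, in these deployments, coding beyond the first step cannot lower the delay to first order. This applies to full QNC and to every other non-adaptive code.

\section{Comparison with Forwarding and Adaptive Coding}
\label{sec:Compare}

We compare $\Rna$ with two benchmarks. The rate $\frac12\log(\sigma^2/D)$ is what independent Gaussian messages of the same variance would need, and it represents forwarding that ignores the correlation. The rate $\Rsh(D)$ is what a single encoder needs when it knows $\phi$.

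\begin{theorem}\label{th:price}
If $P$ is not Gaussian, then for every $0<D<\sigma^2$,
\begin{equation}
\Rsh(D)<\Rna(D)<\tfrac12\log(\sigma^2/D).
\end{equation}
For the mixture (\ref{Eq:mixture}),
\begin{equation}\label{Eq:ratio}
\liminf_{D\uparrow\sigma^2}\frac{\Rna(D)}{\Rsh(D)}\geq\frac{\sigma_s^2}{\sigma^2}.
\end{equation}
\end{theorem}

\begin{proof}
For $\omega>0$, the posterior mean given $\omega S+\sqrt\omega W=\xi$ is $\hat s(\xi)=(\log\Xi)'(\xi)$, and the posterior variance is $\hat s'(\xi)>0$. If $\hat s$ is affine, then $\log\Xi$ is quadratic and $P$ is Gaussian. So the posterior variance is not constant. By (\ref{Eq:immse}) and Jensen's inequality, $-(\log\mmse)'>\mmse=2\sI'$. Integrating gives the upper bound.

The estimate $\hat s(\xi)$ defines a test channel, so $\Rsh\leq\Rna$. If equality holds at $D=\mmse(\omega)$, this channel minimizes $I(S;\hat S)+\beta\,\E(S-\hat S)^2$ for some $\beta\geq0$. By the Gibbs variational principle, its joint density with respect to the product of the marginals has the form $\lambda(s)e^{-\beta(s-\hat s(\xi))^2}$. That density also equals $e^{\xi s-\omega s^2/2}/\Xi(\xi)$. Comparing the terms that involve both variables shows that $\xi-2\beta\hat s(\xi)$ is constant. Then $\hat s$ is affine, a contradiction.

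By (\ref{Eq:immse}) at $\omega=0$, $\Rna(D)\sim(\sigma^2-D)/(2\sigma^2)$ as $D\uparrow\sigma^2$. For the mixture, let $\delta_t=\Prob(S>t)$. As $t\to\infty$, revealing whether $S>t$ costs $(1+o(1))\delta_tt^2/(2\sigma_s^2)$ nats, and it lowers the distortion by at least $\delta_tt^2$. By convexity, $\Rsh(D)\leq(1+o(1))(\sigma^2-D)/(2\sigma_s^2)$, which gives (\ref{Eq:ratio}).
\end{proof}

For the values $\sigma_s^2=1$, $\sigma_z^2=0.01$ and $k/n=0.05$ simulated in \cite{nabaOne}, the bound in (\ref{Eq:ratio}) is about $16.8$. At low quality, $\Rna(D)$ is asymptotic to $\frac12\log(\sigma^2/D)$, so a non-adaptive code gains nothing from sparsity to first order. At high quality the gain is large. For $\sigma_z=0$, we have $\omega\,\mmse(\omega)\to\alpha$ by \cite{wuverdu}. Then (\ref{Eq:immse}) gives $\Rna(D)\sim\frac\alpha2\log(1/D)$ as $D\to0$, a fraction $k/n$ of the forwarding benchmark.

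\section{Conclusions}
\label{sec:Conclusions}

For the message laws considered here, the rate-distortion function of non-adaptive coding is traced by the mutual information and the minimum mean square error of a scalar Gaussian channel. It determines the optimal block length of every network with $\theta\gg\log^2n$, and the optimal delay of random deployments with $\log^2n\ll\Delta\ll n/\log n$, where one coding step is enough. For near sparse Gaussian messages, a fixed improvement requires telling the encoders on the order of $n^2$ bits about the transform. It remains open whether the limit can be attained with polynomial time decoding, and whether interactive feedback from a decoder that uses $\phi$ can lower it. Our results also do not cover sparsity factors that vanish with $n$.

\end{document}
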